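\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Lattice codes versus random codes for pure-loss bosonic channels
at high photon number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-blocklength coding theorems for the pure-loss bosonic channel usually
draw their codewords independently at random. We show that this is strictly
suboptimal for bright light. We consider coherent-state codes on $n\to\infty$
modes, with an energy constraint on each codeword, the maximal error
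criterion, and a photon number per mode that grows faster than $n$. Let
$\lambda$ be the number of codewords per Planck cell of the accessible output
phase space. For $\lambda<1$, we prove that the Gram matrix of a slightly
dilated random symplectic lattice has a discrete limiting spectrum, with
equally spaced levels and geometric weights. This yields codes with an explicit
success probability that exceeds, for every $\lambda>0$, that of every
i.i.d.~ensemble. At $\lambda=1$ it is $\pi/4$, against at most $64/(9\pi^2)$.
If undetected errors must vanish and $\lambda<1$, the same codes have erasure
probability $\lambda$, whereas uniformly random codes need at least
$2\sqrt{\lambda}-\lambda$. Both lattice values are optimal among codes that
asymptotically minimize the sum of squared overlaps. Whether they are optimal
among all codes is left open.
\end{abstract}

\section{Introduction}

A pure-loss bosonic channel of transmissivity $\eta\in(0,1]$ maps the coherent
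state $\ket{\alpha}$ to $\ket{\sqrt{\eta}\alpha}$. Giovannetti \textit{et
al}.~\cite{GGLMSY04} showed that its classical capacity with $N_S$ photons per
mode is $g(\eta N_S)$, where $g(x)\equiv(x+1)\ln(x+1)-x\ln x$. Their codes
consist of independent random coherent states, as in the pure-state coding
theorem of Hausladen \textit{et al}.~\cite{HJSWW96}. Wilde and Winter
\cite{WW14} later proved a strong converse under a photon-number cutoff.

Wilde, Renes, and Guha \cite{WRG14} began the second-order analysis. Using
i.i.d.~coherent states and a square-root measurement, they showed that
\begin{equation}
n\,g(\eta N_S)+\sqrt{n\,v(\eta N_S)}\,\Phi^{-1}(\varepsilon)+O(\ln n)
\label{eq:wrg}
\end{equation}
nats can be sent over $n$ modes with average error $\varepsilon$, under a mean
photon-number constraint. Here $v(x)\equiv x(x+1)\ln^2(1+1/x)$ and $\Phi$ is
the normal distribution function. They also observed that $v$ approaches the
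dispersion of heterodyne detection as $N_S\to\infty$. Recently, Mahmood,
Wagner, and Wilde \cite{MWW26} found the optimal $\sqrt n$ term under mean and
variance constraints, both for coherent states and for arbitrary inputs. These
expansions are for fixed $N_S$, have $O(\ln n)$ remainders, and rest on
independently drawn codewords.

This paper returns to the high photon-number regime discussed in \cite{WRG14}
and asks whether drawing the codewords independently costs anything. In this
regime the receiver has one dimension available per Planck cell of phase
space. The question then takes a simple form: \emph{how well can coherent
states be distinguished when there are $\lambda$ of them per Planck cell, and
is a random arrangement the best one?} This is a quantum version of Poltyrev's
problem of coding without restrictions \cite{Pol94}. The value $\lambda=1$ is
the density of von Neumann's lattice of coherent states \cite{Per71}.

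We find that a random arrangement is not the best. The sum of the squared
overlaps between codewords cannot asymptotically be made smaller than for a
random code. The gain comes from the phases of the overlaps.

\section{Summary of Results}

We use coherent-state codewords, each of mean photon number at most $nN_S$, and
put $N\equiv\eta N_S$. The received amplitudes lie in a ball containing
\begin{equation}
K\equiv\frac{(nN)^n}{n!}
\end{equation}
Planck cells. Throughout this section $n\to\infty$, $N/n\to\infty$, and the
number $M$ of codewords satisfies $M/K\to\lambda\in(0,\infty)$. Success and
erasure probabilities refer to the worst message. Define
\begin{equation}
P(\lambda)\equiv
\begin{cases}
(1-\lambda)^3\Big(\sum_{k\ge1}\sqrt{k}\,\lambda^{k-1}\Big)^2, & \lambda<1,\\
\pi/4, & \lambda=1,\\
P(1/\lambda)/\lambda, & \lambda>1.
\end{cases}
\label{eq:P}
\end{equation}
This function decreases continuously and strictly from one to zero.

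Our main result is that codes cut from a dilated symplectic lattice attain
success probability $P(\lambda)$. For $\lambda<1$, another measurement on the
same codes has erasure probability $\lambda+o(1)$ and undetected error
probability $o(1)$. The reason is that the spectral distribution of the Gram
matrix of the lattice tends to
\begin{equation}
\gamma_\lambda\equiv\sum_{k\ge1}(1-\lambda)\lambda^{k-1}\,\delta_{(1-\lambda)k},
\qquad \lambda<1.
\label{eq:gamma}
\end{equation}
This is the law of $(1-\lambda)\hat a\hat a^\dagger$ for an oscillator in a
thermal state.

Random codes do strictly worse. We show that every i.i.d.~ensemble on the ball,
with any decoder, has asymptotic success probability at most
\begin{equation}
P_{\mathrm{MP}}(\lambda)\equiv\Big(\int\sqrt y\,d\pi_\lambda(y)\Big)^2<P(\lambda),
\label{eq:PMP}
\end{equation}
where $\pi_\lambda$ is the Marchenko--Pastur law of mean one and variance
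$\lambda$. Some values follow. In the last row, the bound on random codes is
for the uniform distribution on the ball.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
& lattice codes & random codes\\\hline
success probability, $\lambda=1$ & $\pi/4\approx0.785$ &
$\le64/(9\pi^2)\approx0.721$\\
error probability, $\lambda\to0$ & $(3-2\sqrt2)\lambda+o(\lambda)$ &
$\ge\lambda/4+o(\lambda)$\\
erasure probability, $\lambda<1$ & $\lambda$ & $\ge2\sqrt\lambda-\lambda$
\end{tabular}
\end{center}
At small error probability, the lattices thus gain a factor of about
$(3+2\sqrt2)/4\approx1.46$ or more in the number of messages. At small erasure
probability $\varepsilon$, they carry $\varepsilon K$ messages, while uniformly
random codes carry at most about $\varepsilon^2K/4$.

Let $M^*(n,N_S,\varepsilon)$ be the largest size of a code of the above kind
with maximal error probability at most $\varepsilon\in(0,1)$, and define
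$\lambda_\varepsilon$ by $P(\lambda_\varepsilon)=1-\varepsilon$. Together with
a dimension count, our codes give
\begin{equation}
\ln\lambda_\varepsilon-o(1)\le
\ln M^*(n,N_S,\varepsilon)-n\,g(\eta N_S)+\tfrac12\ln(2\pi n)
\le\ln\frac1{1-\varepsilon}+o(1).
\label{eq:main}
\end{equation}
In contrast with \eqref{eq:wrg}, there is no $\sqrt n$ term. This agrees with
the vanishing, as $N_S\to\infty$, of the coherent-state information variance
found in \cite{MWW26}.

We do not close the gap in \eqref{eq:main} for arbitrary codes. We do prove
that $P(\lambda)$ and the erasure probability $\lambda$ are optimal among
\emph{overlap-optimal} codes, meaning those that asymptotically minimize the
sum of squared overlaps. That sum is the standard pairwise bound on the error
of the square-root measurement (cf.~\cite{HJSWW96}). Our lattice codes are
overlap-optimal, and so are uniformly random codes.

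Symplectic lattices underlie the Gottesman--Kitaev--Preskill codes
\cite{GKP01}. Following Buser and Sarnak \cite{BS94}, averages over them have
given achievable rates for quantum communication \cite{HP01,ZHLNJ24}. Those
arguments bound the error by a lattice sum and do not determine a spectrum. For
one mode, the spectral edges near critical density were studied in
\cite{BGL10} and by Hou and Zhao \cite{HZ26}. The latter use the fact that
commutation phases may be reduced modulo an integer flux, as do the theory of
Landau levels in Harper's model \cite{RB90} and our proof. The value
$64/(9\pi^2)$ appears in Montanaro's work on Haar-random states \cite{Mon07}.
To our knowledge, the limit \eqref{eq:gamma}, the advantage over random codes,
and the converse are new.

Section~\ref{sec:prelim} collects notation and two elementary bounds.
Section~\ref{sec:spectrum} derives \eqref{eq:gamma}, and
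Section~\ref{sec:codes} turns it into codes. Section~\ref{sec:converse} proves
the converse and Section~\ref{sec:random} treats random codes. We end with some
open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coherent states and symplectic lattices}

For $\alpha,\beta\in\mathbb C^n$, let
$\omega(\alpha,\beta)\equiv\operatorname{Im}\alpha^\dagger\beta$. The
displacement operators and the coherent states $\ket\alpha=D(\alpha)\ket0$
satisfy
\begin{equation}
D(\alpha)D(\beta)=e^{-i\omega(\alpha,\beta)}D(\alpha+\beta),\qquad
\langle\alpha|\beta\rangle=e^{-|\alpha-\beta|^2/2+i\omega(\alpha,\beta)}.
\end{equation}
We measure volume in Planck cells, $d\alpha\equiv d^{2n}\alpha/\pi^n$, so that
$\int\ket\alpha\bra\alpha\,d\alpha=I$. The ball
$B\equiv\{\alpha:|\alpha|^2\le nN\}$ has volume $K$.

A \emph{symplectic lattice} $L$ is the image of
$\sqrt\pi(\mathbb Z+i\mathbb Z)^n$ under a real-linear map preserving
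$\omega$. It has one point per Planck cell, and
\begin{equation}
L=\{\beta:\omega(v,\beta)\in\pi\mathbb Z\text{ for all }v\in L\}.
\label{eq:selfdual}
\end{equation}
A \emph{random} symplectic lattice is one drawn from the invariant probability
measure on $\mathrm{Sp}(2n,\mathbb R)/\mathrm{Sp}(2n,\mathbb Z)$. Siegel's mean
value formula holds for this ensemble (see \cite{KY21} and also \cite{BS94}):
$\E\sum_{v\in L\setminus\{0\}}f(v)=\int f\,d\alpha$ for integrable $f\ge0$. We
need only the case
\begin{equation}
\E\sum_{v\in L\setminus\{0\}}e^{-b|v|^2}=b^{-n},\qquad b>0.
\label{eq:siegel}
\end{equation}

\subsection{Codes and their Gram matrices}

We describe a code by its received amplitudes $\alpha_1,\dots,\alpha_M\in B$. A
decoder is a family of operators $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le I$,
the remaining outcome being an erasure. The success probability and the
undetected error probability of message $m$ are
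\begin{equation}
p_m\equiv\bra{\alpha_m}\Lambda_m\ket{\alpha_m},\qquad
q_m\equiv\sum_{l\ne m}\bra{\alpha_m}\Lambda_l\ket{\alpha_m}.
\end{equation}
The maximal error probability is $1-\min_mp_m$. Define $V$ by
$Ve_m=\ket{\alpha_m}$, where $\{e_m\}$ is the standard basis, and put
\begin{equation}
G\equiv V^\dagger V,\qquad S\equiv VV^\dagger,\qquad
\Gamma\equiv\frac1M\sum_{l\ne m}|G_{lm}|^2.
\end{equation}

\begin{lemma}\label{lem:decoder}
Every decoder satisfies $\sum_m\sqrt{p_m}\le\Tr\sqrt G$. If $\min_mp_m\ge p$
and $\frac1M\sum_mq_m\le\delta$, then for $0\le x<p$ at most
$\delta M/(\sqrt p-\sqrt x)^2$ eigenvalues of $G$ lie in $[0,x]$.
\end{lemma}

\begin{proof}
Let $u_m\equiv\Lambda_m\ket{\alpha_m}/\sqrt{p_m}$, with $u_m=0$ if $p_m=0$. The
Cauchy--Schwarz inequality gives $u_mu_m^\dagger\le\Lambda_m$, so the map
$U:e_m\mapsto u_m$ is a contraction. Hence
$\sum_m\sqrt{p_m}=\Tr U^\dagger V\le\|V\|_1=\Tr\sqrt G$.

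Next write $U^\dagger V=\operatorname{diag}(\sqrt{p_m})+Z$, so that
$\|Z\|_2^2\le\sum_mq_m\le\delta M$. A unit eigenvector $c$ of $G$ with
eigenvalue at most $x$ has $\|Zc\|\ge\sqrt p-\|Vc\|\ge\sqrt p-\sqrt x$. Square
this and sum over an orthonormal set of such eigenvectors.
\end{proof}

\subsection{Photon-number constraint}

The next lemma is the only place where the growth of $N$ enters our converse
bounds.

\begin{lemma}\label{lem:dim}
Suppose that $N/n\to\infty$. There are projectors $\Pi$ of rank $d=(1+o(1))K$
with the following property. For each fixed $R$, $\bra\psi\Pi\ket\psi\to1$
uniformly over the states $\psi=D(\alpha)\ket0$ and
$\psi=D(\alpha)\hat a_j^\dagger\ket0$ with $|\alpha|\le\sqrt{nN}+R$.
\end{lemma}

\begin{proof}
Let $c\equiv(N/n)^{1/4}\to\infty$, and let $\Pi$ project onto total photon
number at most $k\equiv\lfloor nN+c\sqrt{nN}\rfloor$. The photon number in
$\psi$ has mean at most $|\alpha|^2+1$ and variance at most $3|\alpha|^2$, so
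Chebyshev's inequality gives $\bra\psi\Pi\ket\psi\to1$. The rank
$d=\binom{k+n}{n}$ obeys
$K\le d\le(k+n)^n/n!\le K\exp(c\sqrt{n/N}+n/N)$.
\end{proof}

\section{The spectrum of a dilated symplectic lattice}\label{sec:spectrum}

Let $L$ be a symplectic lattice and $s>0$. The lattice $\sqrt sL$ has $s^{-n}$
points per Planck cell. For $\theta\in\mathbb R$ and $v\in L$, define a unitary
on $\ell^2(L)$ by $T_v^\theta e_w\equiv e^{i\theta\omega(v,w)}e_{v+w}$. Then
$T_v^\theta T_w^\theta=e^{i\theta\omega(v,w)}T_{v+w}^\theta$. The Gram matrix
of $\{\ket{\sqrt sv}\}_{v\in L}$ and its entrywise complex conjugate are
\begin{equation}
G_s=\sum_{v\in L}e^{-s|v|^2/2}\,T_v^{s},\qquad
\overline{G}_s=\sum_{v\in L}e^{-s|v|^2/2}\,T_v^{-s}.
\label{eq:gram}
\end{equation}
Both series converge in norm.

On the $C^*$-algebra generated by $\{T_v^\theta\}_{v\in L}$, the state
$\tau(X)\equiv\langle e_0,Xe_0\rangle$ is a trace, and the $T_v^\theta$ are
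orthonormal for it. Every diagonal entry of an element $X$ of this algebra
equals $\tau(X)$. Let $\mu_s$ be the spectral measure of $G_s$ in the state
$\tau$, which is also that of $\overline G_s$. It is a compactly supported
probability measure on $[0,\infty)$ with mean one.

\begin{theorem}\label{thm:spectrum}
Fix $\lambda\in(0,1)$, let $L$ be a random symplectic lattice in
$\mathbb C^n$, and let $s=\lambda^{-1/n}$. As $n\to\infty$, the measure $\mu_s$
converges weakly, in probability, to $\gamma_\lambda$.
\end{theorem}

The proof compares two ways of passing from density $\lambda$ to density
approximately $1/\lambda$. The first, $s\mapsto1/s$, is the known duality
between a lattice and its adjoint \cite{Rie88,Jan95}, which we derive for
completeness. The second, $s\mapsto2-s$, conjugates every phase in the Gram
matrix. Together they give a fixed-point equation for the spectrum.

\medskip
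\begin{proof}
\textbf{Duality.} We claim that for every $s>1$ and every $L$,
\begin{equation}
\text{the spectral measure of }s^{-n}\,\overline G_{1/s}\text{ is }
(1-s^{-n})\,\delta_0+s^{-n}\mu_s.
\label{eq:duality}
\end{equation}
The operator $S\equiv\sum_{v\in L}\ket{\sqrt sv}\bra{\sqrt sv}$ is bounded
because $G_s$ is. Apply Poisson summation to its matrix elements between
coherent states, using \eqref{eq:selfdual} and
$\int e^{2i\omega(\alpha,\beta)}\ket\alpha\bra\alpha\,d\alpha
=e^{-|\beta|^2/2}D(\beta)$. The result is
\begin{equation}
S=s^{-n}\sum_{v\in L}e^{-|v|^2/(2s)}D(v/\sqrt s).
\end{equation}
The operators $D(v/\sqrt s)$ have the same multiplication law as the
$T_v^{-1/s}$. Moreover,
\begin{equation}
\bra0D(v/\sqrt s)\ket0=e^{-|v|^2/(2s)}
=\tau\big(T_v^{-1/s}\,\overline G_{1/s}\big).
\end{equation}
Expanding $S^{k-1}$ therefore gives, for each $k\ge1$,
\begin{equation}
\tau(G_s^k)=\bra0S^{k-1}\ket0
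=s^{-n(k-1)}\,\tau\big(\overline G_{1/s}^{\,k}\big).
\end{equation}
The two measures in \eqref{eq:duality} thus have the same moments. Since they
have compact support, they are equal.

\textbf{Reflection.} By \eqref{eq:selfdual}, $e^{2i\omega(v,w)}=1$ on $L$, so
$T_v^{s-2}=T_v^s$. For $1<s<2$ we obtain
\begin{equation}
\overline G_{2-s}=\sum_{v\in L}e^{-(2-s)|v|^2/2}\,T_v^s.
\label{eq:reflection}
\end{equation}
In particular, $\overline G_{2-s}$ lies in the same algebra as $G_s$.

\textbf{Recursion.} Write $\lambda^{-1/n}=1+1/r$, so that
$n/r\to\ln(1/\lambda)$. For fixed $j\ge0$ and large $n$, put
\begin{equation}
s_j\equiv1+\frac1{r-j},\qquad\lambda_j\equiv s_j^{-n}.
\end{equation}
Then $\lambda_j\to\lambda$ and $2-s_j=1/s_{j+1}$. Consider the positive
operators
\begin{equation}
H\equiv G_{s_j},\qquad
H'\equiv(1-\lambda_{j+1})I+\lambda_{j+1}\overline G_{2-s_j}.
\end{equation}
Their coefficients of $T_0^{s_j}$ agree. From \eqref{eq:gram},
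\eqref{eq:reflection}, and \eqref{eq:siegel},
\begin{align}
\E\,\tau\big((H-H')^2\big)
&=\E\sum_{v\ne0}
\Big(e^{-s_j|v|^2/2}-\lambda_{j+1}e^{-(2-s_j)|v|^2/2}\Big)^2\\
&=s_j^{-n}-2\lambda_{j+1}+\lambda_{j+1}^2(2-s_j)^{-n}
=\lambda_j-\lambda_{j+1}\longrightarrow0.
\end{align}
Fix $\sigma>0$ and let $\varphi_j\equiv\int e^{-\sigma x}d\mu_{s_j}(x)$. Along
the segment $H_t\equiv H'+t(H-H')$, the trace property gives
$\frac d{dt}\tau(e^{-\sigma H_t})=-\sigma\tau((H-H')e^{-\sigma H_t})$. Hence
\begin{equation}
\big|\tau(e^{-\sigma H})-\tau(e^{-\sigma H'})\big|
\le\sigma\,\tau\big((H-H')^2\big)^{1/2}.
\end{equation}
Evaluating $\tau(e^{-\sigma H'})$ by \eqref{eq:duality} with $s=s_{j+1}$, we
find that
\begin{equation}
\E\Big|\varphi_j-e^{-\sigma(1-\lambda)}
\big(1-\lambda+\lambda\varphi_{j+1}\big)\Big|\longrightarrow0.
\end{equation}
The number $\varphi\equiv\int e^{-\sigma x}d\gamma_\lambda(x)$ satisfies
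\begin{equation}
\varphi=e^{-\sigma(1-\lambda)}(1-\lambda+\lambda\varphi).
\label{eq:fixed}
\end{equation}
Thus $\Delta_j\equiv\limsup_n\E|\varphi_j-\varphi|$ obeys
$\Delta_j\le\lambda\Delta_{j+1}$. Since $\Delta_j\le1$ for all $j$, we get
$\Delta_0=0$. The Laplace transform of $\mu_s$ therefore converges in
probability at every $\sigma>0$, which proves the theorem.
\end{proof}

\section{Lattice coding for the pure-loss bosonic channel}\label{sec:codes}

The following theorem needs no assumption on the growth of $N$.

\begin{theorem}\label{thm:codes}
Fix $\lambda>0$. There are codes in $B$ with $M=\lceil\lambda K\rceil$ and
$\Gamma\le\lambda+o(1)$ such that, as $n\to\infty$,
\begin{enumerate}
\item[(a)] some decoder has $\min_mp_m\ge P(\lambda)-o(1)$;
\item[(b)] if $\lambda<1$, some decoder has $\min_mp_m\ge1-\lambda-o(1)$ and
$\max_mq_m=o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
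Suppose first that $\lambda\ne1$, and let $s=\lambda^{-1/n}$.

\textbf{Codebook Construction.} Draw a random symplectic lattice $L$. On
average over shifts $\xi$, the set $\xi+\sqrt sL$ has $\lambda K$ points in
$B$. Choose a shift with at least this many points, and keep
$\lceil\lambda K\rceil$ of them. Whichever points are kept,
\begin{equation}
\Gamma\le\Gamma_L\equiv\sum_{v\in L\setminus\{0\}}e^{-s|v|^2},
\qquad\E\,\Gamma_L=\lambda.
\label{eq:GammaL}
\end{equation}

\textbf{Decoding.} Let $U\sqrt{G_s}$ be the polar decomposition of the map
$e_v\mapsto\ket{\sqrt sv}$ on $\ell^2(L)$. For a continuous function
$h:[0,\infty)\to[0,1]$, put $u_v\equiv D(\xi)Uh(G_s)e_v$. Then
$\sum_vu_vu_v^\dagger\le I$. The receiver uses the operators $u_vu_v^\dagger$
that belong to codewords. For $h=1$, these come from the square-root
measurement of the whole lattice, the usual choice for a geometrically uniform
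set of states \cite{EF01}.

\textbf{Error Analysis.} Put $f(x)\equiv\sqrt x\,h(x)$. Up to a phase, the
codeword labeled by $w\in L$ is $D(\xi)\ket{\sqrt sw}$, and its inner product
with $u_v$ is $f(G_s)_{vw}$. Both $f(G_s)$ and $f(G_s)^2$ have constant
diagonal. Every message therefore has
\begin{equation}
p_m=\Big(\int f\,d\mu_s\Big)^2,\qquad
q_m\le\int f^2\,d\mu_s-\Big(\int f\,d\mu_s\Big)^2.
\label{eq:pq}
\end{equation}

For (a), take $h=1$. If $\lambda<1$, Theorem~\ref{thm:spectrum} gives
$\int\sqrt x\,d\mu_s\to\int\sqrt x\,d\gamma_\lambda=\sqrt{P(\lambda)}$ in
probability. The tails are uniformly small because all the measures have mean
one. If $\lambda>1$, then \eqref{eq:duality} applied to $1/s$ gives
$\int\sqrt x\,d\mu_s=\lambda^{-1/2}\int\sqrt x\,d\mu_{1/s}$, which again tends
to $\sqrt{P(\lambda)}$.

For (b), take $h(x)=\min\{1,\sqrt{(1-\lambda)/x}\}$. Then $f$ is bounded and
continuous, and equals $\sqrt{1-\lambda}$ on the support of $\gamma_\lambda$.
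By \eqref{eq:pq}, $p_m\to1-\lambda$ and $\max_mq_m\to0$ in probability.

For each $\delta>0$, Markov's inequality shows that
$\Gamma_L\le\lambda+\delta$ with probability at least
$\delta/(\lambda+\delta)$. For large $n$, some lattice therefore meets all the
requirements to within $\delta$. Now let $\delta\to0$ slowly with $n$.

For $\lambda=1$, use the construction at density $\lambda'>1$ and keep only
$\lceil K\rceil$ points. Let $\lambda'\downarrow1$ slowly, and use
\eqref{eq:GammaL} and the continuity of $P$ (Appendix~\ref{app:P}).
\end{proof}

We can now verify \eqref{eq:main}. If $N/n\to\infty$, Stirling's formula and
$g(N)=\ln(eN)+O(1/N)$ give $\ln K=ng(N)-\frac12\ln(2\pi n)+o(1)$. The lower
bound follows from Theorem~\ref{thm:codes}(a) with any
$\lambda<\lambda_\varepsilon$. For the upper bound, Lemma~\ref{lem:dim} gives
$p_m\le\Tr\Lambda_m\Pi+o(1)$ uniformly in $m$. Summing over $m$ yields
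$M(1-\varepsilon-o(1))\le d$.

\begin{remark}
Both bounds in \eqref{eq:main} also hold for the average error probability, by
the same proofs. The bounds of the next two sections concern the worst message.
\end{remark}

\section{A converse for overlap-optimal codes}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Suppose that $N/n\to\infty$, and consider codes in $B$ with
$M/K\to\lambda\in(0,\infty)$. Then $\liminf_n\Gamma\ge\lambda$. If the codes
are overlap-optimal, that is, if $\Gamma\to\lambda$, then all decoders satisfy
\begin{enumerate}
\item[(a)] $\limsup_n\min_mp_m\le P(\lambda)$;
\item[(b)] $\limsup_n\min_mp_m\le\max\{1-\lambda,0\}$, provided that
$\frac1M\sum_mq_m\to0$.
\end{enumerate}
\end{theorem}

For infinite configurations, the bound on $\Gamma$ is a case of the theorem of
Cohn and de Courcy-Ireland on the Gaussian core model \cite{CdCI18}. We give a
direct proof for finite codes, which also describes the case of equality. The
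rest of the argument uses a commutator sum rule, similar in spirit to those of
\cite{HS97}, and the logarithmic mean
\begin{equation}
\ell(u,w)\equiv\int_0^1u^\theta w^{1-\theta}\,d\theta.
\end{equation}

\begin{proof}
\textbf{Distance Distribution.} Put $y_{lm}\equiv|\alpha_l-\alpha_m|^2/n$, and
define a measure of total mass $\Gamma$ by
\begin{equation}
\nu_n\equiv\frac1M\sum_{l\ne m}|G_{lm}|^2\,\delta_{y_{lm}}.
\end{equation}
Let $S_b\equiv\E\,D(\xi)SD(\xi)^\dagger$, where $\xi$ has independent centered
complex Gaussian components with $\E|\xi_j|^2=b$. Fix $t>0$ and take
$b=t/(n-t)$. These averaging maps are self-adjoint and form a semigroup, so
\begin{equation}
\frac{\Tr S_{b/2}^2}M=\frac{\Tr SS_b}M
=\frac1M\sum_{l,m}\E\,e^{-|\alpha_l-\alpha_m-\xi|^2}
=\Big(1-\frac tn\Big)^n\Big(1+\int e^{ty}d\nu_n(y)\Big).
\end{equation}
The left side is at most $\Tr S^2/M=1+\Gamma$, by convexity. It is at least
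$(\Tr\Pi S_{b/2})^2/(Md)$, by the Cauchy--Schwarz inequality. This last
quantity tends to $\lambda$ by Lemma~\ref{lem:dim}, because $nb$ is bounded.

Along any subsequence on which $\Gamma$ is bounded, every exponential moment of
$\nu_n$ is thus bounded. Along a further subsequence, $\nu_n$ converges to a
measure $\nu$, together with its polynomial and exponential moments, and
\begin{equation}
\lambda\le e^{-t}+\int e^{t(y-1)}d\nu(y)\le1+\nu([0,\infty))
\qquad\text{for all }t>0.
\end{equation}
Let $t\to\infty$. The upper bound forces $\nu((1,\infty))=0$, and the lower
bound then forces $\nu(\{1\})\ge\lambda$. This proves that
$\liminf_n\Gamma\ge\lambda$. From now on assume that $\Gamma\to\lambda$. The
only possible limit is then $\nu=\lambda\delta_1$, and so
\begin{equation}
\int(1-y)^2d\nu_n\to0,\qquad\int y^2d\nu_n\to\lambda.
\label{eq:concentration}
\end{equation}

\textbf{Sum Rule.} Let $A_j$ be the diagonal matrix listing the $j$th
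components of the codewords, so that $\hat a_jV=VA_j$. Define
\begin{equation}
W_j\equiv\hat a_j^\dagger V-VA_j^\dagger.
\end{equation}
Its columns are the unit vectors $D(\alpha_m)\hat a_j^\dagger\ket0$. The
commutation relations give
\begin{equation}
\hat a_jW_j-W_jA_j=V,\qquad[\hat a_j^\dagger,S]=W_jV^\dagger.
\end{equation}
No domain questions arise, since all vectors involved are finite combinations
of displaced number states. The second relation and $VG^k=SVG^{k-1}$ give, by
induction on $k\ge0$,
\begin{equation}
\hat a_j^\dagger VG^k-VG^kA_j^\dagger=\sum_{i=0}^kS^iW_jG^{k-i}.
\end{equation}
Multiply by $W_j^\dagger$, take the trace, and use the first relation to obtain
\begin{equation}
\Tr G^{k+1}=\sum_{i=0}^k\Tr W_j^\dagger S^iW_jG^{k-i}.
\label{eq:moments}
\end{equation}
Let $P_x^S$ and $P_y^G$ be the spectral projectors of $S$ and $G$, including
those onto the kernels. Define a probability distribution on pairs of
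eigenvalues by
$\kappa(x,y)\equiv\frac1{nM}\sum_j\|P_x^SW_jP_y^G\|_2^2$. Fix $\sigma>0$.
Multiplying \eqref{eq:moments} by $\sigma(-\sigma)^k/(k+1)!$, summing over $k$,
and averaging over $j$ gives
\begin{equation}
F\equiv\frac1M\Tr\big(I-e^{-\sigma G}\big)
=\sigma\int\ell(e^{-\sigma x},e^{-\sigma y})\,d\kappa(x,y).
\label{eq:sumrule}
\end{equation}
Put $X\equiv\frac1n\sum_jW_j^\dagger W_j$ and
$Y\equiv\frac1n\sum_jW_jW_j^\dagger$. H\"older's inequality, applied for each
$\theta$ in the definition of $\ell$, yields
\begin{equation}
F\le\sigma\,\ell\Big(\frac1M\Tr Ye^{-\sigma S},\
\frac1M\Tr Xe^{-\sigma G}\Big).
\label{eq:holder}
\end{equation}

\textbf{The Two Marginals.} With $\beta=\alpha_l-\alpha_m$, we have
$(W_j^\dagger W_k)_{lm}=(\delta_{jk}-\beta_j\overline\beta_k)G_{lm}$. Hence
$X_{lm}=(1-y_{lm})G_{lm}$, and
\begin{equation}
\frac{\|X-I\|_2^2}M=\int(1-y)^2d\nu_n,\qquad
\frac{\Tr Y^2}M=\frac1{n^2M}\sum_{j,k}\|W_j^\dagger W_k\|_2^2
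\le\int y^2d\nu_n+\frac{1+\Gamma}n.
\end{equation}
The first expression tends to zero by \eqref{eq:concentration}, so
$\frac1M\Tr Xe^{-\sigma G}=1-F+o(1)$.

We also have $\Tr Y=M$, and $\Tr\Pi Y=M-o(M)$ by Lemma~\ref{lem:dim}. Therefore
\begin{equation}
\frac1M\Big\|Y-\frac Md\Pi\Big\|_2^2\le\lambda-2\lambda+\lambda+o(1)=o(1).
\end{equation}
The operator $J\equiv I-e^{-\sigma S}$ satisfies $\|J\|_2^2\le M$ and
$\Tr J=MF$. Since $0\le J\le\sigma S$, Lemma~\ref{lem:dim} gives
$\Tr(I-\Pi)J=o(M)$. Consequently
\begin{equation}
\frac1M\Tr Ye^{-\sigma S}=1-\frac1M\Tr YJ
=1-\frac1d\Tr\Pi J+o(1)=1-\lambda F+o(1).
\end{equation}
By \eqref{eq:holder}, every limit point of $F$ lies in
$[0,\min\{1,1/\lambda\}]$ and satisfies
\begin{equation}
F\le\sigma\,\ell(1-\lambda F,1-F).
\label{eq:key}
\end{equation}

\textbf{Bounds on the Decoder.} Appendix~\ref{app:P} shows that \eqref{eq:key}
is equivalent to $F\le F_\lambda(\sigma)$, where $F_\lambda(\sigma)$ is the
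unique value giving equality, and that
\begin{equation}
\frac1{2\sqrt\pi}\int_0^\infty F_\lambda(\sigma)\,\sigma^{-3/2}d\sigma
=\sqrt{P(\lambda)}.
\label{eq:PfromF}
\end{equation}
Now use $F\le\min\{1,\sigma\}$, the reverse Fatou lemma, and
\begin{equation}
\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\sigma x})\,\sigma^{-3/2}d\sigma.
\label{eq:sqrt}
\end{equation}
These give $\limsup_n\frac1M\Tr\sqrt G\le\sqrt{P(\lambda)}$, and (a) follows
from Lemma~\ref{lem:decoder}.

For (b), suppose that $\min_mp_m\ge p>0$ along a subsequence.
Lemma~\ref{lem:decoder} gives $1-F\le e^{-\sigma p}+o(1)$ there, so
$1-F_\lambda(\sigma)\le e^{-\sigma p}$ for all $\sigma>0$. By
Appendix~\ref{app:P}, the left side is at least
$(1-\lambda)e^{-\sigma(1-\lambda)}$ if $\lambda<1$, and at least $1/(1+\sigma)$
if $\lambda\ge1$. Letting $\sigma\to\infty$ shows that $\lambda<1$ and
$p\le1-\lambda$.
\end{proof}

\begin{remark}
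Equality holds in \eqref{eq:holder} exactly when $y-x$ is constant under
$\kappa$, that is, when the $W_j$ act as ladder operators. This explains the
equal spacing of the levels in \eqref{eq:gamma}.
\end{remark}

\section{Comparison with random codes}\label{sec:random}

The Marchenko--Pastur law $\pi_\lambda$ \cite{MP67} has density
$\sqrt{(y_+-y)(y-y_-)}/(2\pi\lambda y)$ between
$y_\pm\equiv(1\pm\sqrt\lambda)^2$. If $\lambda>1$, it also has an atom of mass
$1-1/\lambda$ at zero. The usual equation for its Stieltjes transform says
that, for $w>0$, the number $t(w)\equiv\int\frac{wy}{1+wy}\,d\pi_\lambda(y)$ is
the unique solution in $(0,\min\{1,1/\lambda\})$ of
\begin{equation}
t=w(1-t)(1-\lambda t).
\label{eq:mp}
\end{equation}

\begin{theorem}\label{thm:random}
Suppose that $N/n\to\infty$ and $M/K\to\lambda\in(0,\infty)$. Draw the
codewords i.i.d.~from any distribution on $B$, which may depend on $n$.
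\begin{enumerate}
\item[(a)] For each $\delta>0$, with probability tending to one, every decoder
satisfies
\[
\min_mp_m\le\Big(\frac1M\sum_m\sqrt{p_m}\Big)^2
\le P_{\mathrm{MP}}(\lambda)+\delta.
\]
Furthermore, $P_{\mathrm{MP}}(\lambda)<P(\lambda)$.
\item[(b)] Let the distribution be uniform, and let $\lambda<1$,
$p>(1-\sqrt\lambda)^2$, and $\delta_n\to0$. With probability tending to one, no
decoder has both $\min_mp_m\ge p$ and $\frac1M\sum_mq_m\le\delta_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Success Probability.} We use an expected characteristic polynomial, as
in \cite{MSS22}. Let $G'\equiv V^\dagger\Pi V$. By Lemma~\ref{lem:dim},
\begin{equation}
\Tr\sqrt G\le\Tr\sqrt{G'}+\sqrt M\,\|(I-\Pi)V\|_2=\Tr\sqrt{G'}+o(M).
\end{equation}
Let $\rho\equiv\E\ket{\alpha_1}\bra{\alpha_1}$. A principal minor of $G'$ of
order $k$ is the squared norm of a wedge product of $k$ independent vectors.
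Its mean is $k!$ times the $k$th elementary symmetric function of the
eigenvalues of $\Pi\rho\Pi$. By Maclaurin's inequality, this is at most
$k!\binom dkd^{-k}$. Thus, for $w>0$,
\begin{equation}
\E\det(I+wG')\le\sum_kw^k\binom Mk\,k!\binom dkd^{-k}=e^{M\psi(w)+o(M)},
\end{equation}
where Stirling's formula gives
\begin{equation}
\psi(w)\equiv\max_{0\le t\le\min\{1,1/\lambda\}}
\int_0^t\ln\frac{w(1-u)(1-\lambda u)}u\,du.
\end{equation}
The maximizer solves \eqref{eq:mp}, so $w\psi'(w)=t(w)$. Since $\psi(0+)=0$, we
have $\psi(w)=\int\ln(1+wy)\,d\pi_\lambda(y)$.

By Markov's inequality, the positive part of
$\frac1M\ln\det(I+wG')-\psi(w)$ tends to zero in probability. By Hadamard's
inequality, it is at most $\ln(1+w)$. Now use dominated convergence and
$\sqrt y=\frac1{2\pi}\int_0^\infty\ln(1+wy)\,w^{-3/2}dw$. The positive part of
$\frac1M\Tr\sqrt{G'}-\sqrt{P_{\mathrm{MP}}(\lambda)}$ then tends to zero in
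mean, and Lemma~\ref{lem:decoder} gives the bound in (a).

\textbf{Strict Inequality.} Let $\pi'$ be the probability measure
$(1-\lambda)\delta_0+\lambda\pi_\lambda$. Equation \eqref{eq:mp} reads
\begin{equation}
\int\frac{wy}{1+wy}\,d\pi_\lambda(y)
=\iint\frac{w\,d\pi'(x)\,d\pi_\lambda(y)}{(1+wx)(1+wy)}.
\end{equation}
Comparing powers of $w$ gives
$\int y^{k+1}d\pi_\lambda=\sum_{i=0}^k\iint x^iy^{k-i}d\pi'd\pi_\lambda$. Hence
$F_{\mathrm{MP}}\equiv\int(1-e^{-\sigma y})d\pi_\lambda$ obeys
\eqref{eq:sumrule} with $\kappa=\pi'\otimes\pi_\lambda$. Under this product
measure $y-x$ is not constant, so H\"older's inequality is strict:
\begin{equation}
F_{\mathrm{MP}}<\sigma\,\ell(1-\lambda F_{\mathrm{MP}},1-F_{\mathrm{MP}}).
\end{equation}
Thus $F_{\mathrm{MP}}<F_\lambda(\sigma)$ for every $\sigma>0$. Equations
\eqref{eq:PfromF} and \eqref{eq:sqrt} now give
$P_{\mathrm{MP}}(\lambda)<P(\lambda)$.

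\textbf{Erasures.} For the uniform distribution, $\rho\le I/K$. Together with
$\Tr\Pi\rho\to1$ and $d/K\to1$, this implies $\|\rho-\Pi/d\|_1\to0$.

Fix a nonreal $z$. Let $Q_n(z)\equiv[(G-z)^{-1}]_{11}$ and
$S'\equiv S-\ket{\alpha_1}\bra{\alpha_1}$. The Schur complement formula gives
\begin{equation}
1/Q_n(z)=1-z-\bra{\alpha_1}S'(S'-z)^{-1}\ket{\alpha_1}.
\end{equation}
Since $\alpha_1$ is independent of $S'$, the last term has mean
$\frac1d\E\Tr\Pi S'(S'-z)^{-1}+o(1)$. Removing $\Pi$ changes this trace by at
most $\Tr(I-\Pi)S'/|\operatorname{Im}z|=o(M)$. By interlacing,
$\Tr S'(S'-z)^{-1}=\Tr G(G-z)^{-1}+O(1)$. Exchangeability of the codewords now
yields
\begin{equation}
\E[1/Q_n(z)]=1-z-\lambda-\lambda z\,\E\,Q_n(z)+o(1).
\label{eq:cavity}
\end{equation}

Suppose that (b) fails, so that along a subsequence such decoders exist with
probability bounded away from zero. Replacing one codeword changes the number
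of eigenvalues of $G$ in $[0,x]$ by at most one. By the bounded differences
inequality, this number is concentrated to within $o(M)$ of its mean.
Lemma~\ref{lem:decoder} then shows that the mean is $o(M)$ for every $x<p$.

The spectral measure of $G$ in the vector $e_1$ lies in the weakly compact set
of probability measures on $[0,\infty)$ with mean at most one. Along a further
subsequence it converges in law. By the previous paragraph and exchangeability,
the limit is almost surely supported on $[p,\infty)$. Let $Q$ be its Stieltjes
transform. At a nonreal point, the Stieltjes transform is a continuous and
nonvanishing function on this compact set. Hence \eqref{eq:cavity} holds for
$Q$ with no error term.

Let $z\to x\in(0,p)$. The convergence $Q(z)\to Q(x)$ is uniform, and
$1/(1-x)\le Q(x)\le1/(p-x)$. We conclude that
\begin{equation}
1-x-\lambda=\E\big[1/Q(x)+\lambda xQ(x)\big]\ge2\sqrt{\lambda x},
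\end{equation}
that is, $\sqrt x+\sqrt\lambda\le1$. Letting $x\uparrow p$ contradicts
$p>(1-\sqrt\lambda)^2$.
\end{proof}

\begin{remark}
Because (a) bounds an average over messages, it survives the expurgation of
$o(M)$ codewords. Also, a uniformly random code has $\E\,\Gamma\le M/K$. By the
first assertion of Theorem~\ref{thm:converse}, it follows that
$\Gamma\to\lambda$ in probability. The pairwise bound $\Gamma$ therefore cannot
detect the advantage of the lattice codes.
\end{remark}

\section{Conclusion}

When the photon number per mode grows faster than the blocklength,
independently drawn coherent states are strictly suboptimal for the pure-loss
channel, under the maximal error criterion and a per-codeword energy
constraint. Dilated symplectic lattices do better, and they attain the best
success and erasure probabilities available to overlap-optimal codes.

The main open problem is to remove the assumption $\Gamma\to\lambda$ from
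Theorem~\ref{thm:converse}, which would make the lower bound in
\eqref{eq:main} exact. The sum rule \eqref{eq:sumrule} holds for every code,
and the assumption enters only in the evaluation of its two marginals. It would
also be good to extend Theorems~\ref{thm:converse} and~\ref{thm:random} to the
average error probability. Finally, our results do not decide whether
structured codes help at fixed $N_S$. A capacity-achieving code then has
exponentially many codewords per Planck cell, which is outside the range of
Theorem~\ref{thm:spectrum}.

\appendix

\section{Calculation of the Success Probability}\label{app:P}

The function $\ell$ is continuous on $[0,1]^2$. It vanishes when either
argument does, and otherwise it is strictly increasing in each argument. On
$[0,\min\{1,1/\lambda\}]$, the function
$F\mapsto F-\sigma\ell(1-\lambda F,1-F)$ is therefore continuous and strictly
increasing, negative at the left end, and positive at the right end. It has a
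unique zero $F_\lambda(\sigma)\le\min\{1,\sigma\}$, which is continuous and
strictly decreasing in $\lambda$. In particular, \eqref{eq:key} is equivalent
to $F\le F_\lambda(\sigma)$, and the same holds for strict inequalities.

For $\lambda<1$, let $\varphi$ be as in \eqref{eq:fixed} and put $F=1-\varphi$.
Then $(1-\lambda F)/(1-F)=e^{\sigma(1-\lambda)}$. Using
$\ell(u,w)=(u-w)/\ln(u/w)$, we find that
\begin{equation}
\sigma\,\ell(1-\lambda F,1-F)
=\sigma\,\frac{(1-\lambda)F}{\sigma(1-\lambda)}=F.
\end{equation}
Hence $F_\lambda(\sigma)=\int(1-e^{-\sigma x})\,d\gamma_\lambda(x)$, and
\eqref{eq:PfromF} follows from \eqref{eq:sqrt}.

For $\lambda=1$, the solution is
$F_1(\sigma)=\sigma/(1+\sigma)=\int_0^\infty(1-e^{-\sigma x})e^{-x}dx$. The
left side of \eqref{eq:PfromF} is then
$\int_0^\infty\sqrt x\,e^{-x}dx=\sqrt\pi/2$.

For $\lambda>1$, the symmetry of $\ell$ gives
$F_\lambda(\sigma)=\lambda^{-1}F_{1/\lambda}(\lambda\sigma)$, and
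\eqref{eq:PfromF} follows by a change of variable.

By \eqref{eq:PfromF} and dominated convergence, $P$ is continuous and strictly
decreasing. From \eqref{eq:P}, we have
$P(\lambda)=1-(3-2\sqrt2)\lambda+O(\lambda^2)$ as $\lambda\to0$, and
$P(\lambda)\to0$ as $\lambda\to\infty$. For small $\lambda$, the law
$\pi_\lambda$ is supported within $O(\sqrt\lambda)$ of its mean, so Taylor
expansion gives $P_{\mathrm{MP}}(\lambda)=1-\lambda/4+O(\lambda^{3/2})$.
Finally,
$\int\sqrt y\,d\pi_1=\frac1{2\pi}\int_0^4\sqrt{4-y}\,dy=8/(3\pi)$.

\end{document}
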